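# Learning Bounded In-Degree Bayesian Networks and Markov Blankets Under Faithfulness up to Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic relationships break faithfulness, make Markov boundaries non-unique and mislead constraint-based learners. We study discrete Bayesian networks that are *faithful up to determinism*: faithfulness is required only for conditioning sets that contain every variable they determine. The relationships are unknown. They may be many-to-one or invertible, may overlap, and need not follow the arcs. Under this condition we prove an analogue of the Verma–Pearl equivalence theorem: given the functional dependencies, an integer vector that we call the *signature* characterizes the independence model. If each of the $n$ nodes has at most $k$ parents, we compute the signature, and a network of in-degree at most $2k$ with that signature, in time $n^{2k+O(1)}$ from tests on at most $k+2$ variables. For a target that takes part in no deterministic relationship, the same tests give a Markov blanket that is a function of every other blanket. For fixed $k$, alphabet size and dependence margin, $O(\log n)$ instances suffice.

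## 1 Introduction

Feature subset selection for a class variable $T$ amounts to finding a Markov boundary of $T$. Constraint-based methods do this with conditional independence tests, and they are data efficient when each test involves few variables [1, 2]. Their correctness proofs assume faithfulness. A copied column, a total or a nested category can be enough to violate that assumption.

Rodrigues de Morais and Aussem [1] identify deterministic and almost-deterministic relationships as one of two main causes of test failure. They give two reasons why the variables concerned cannot simply be discarded: finding the relationships is exponentially expensive, and one variable may have both deterministic and probabilistic links. Their algorithm MBOR accepts an adjacency reported by either endpoint. This repairs some examples, but its proof of correctness still assumes ordinary faithfulness.

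In this paper we address the general question behind those examples. When deterministic relationships are present, what can be identified, and can it be found quickly with small tests? For networks that are faithful up to determinism, we obtain the following answers.

- Given the functional dependencies, the independence model is characterized by an explicit signature (Theorem 4).
- At bounded in-degree, the signature and a sparse network are computable in polynomial time. The tests are no larger than those needed without determinism, and only small deterministic relationships have to be detected (Theorem 8).
- If $T$ itself takes part in no deterministic relationship, one computable set describes all its Markov blankets (Theorem 9).
- If determinism runs only from parents to children and no parent is redundant, the true skeleton and v-structures are recovered (Theorem 10).

Section 2 fixes the notation, and Section 3 reviews the difficulties and earlier remedies. Section 4 presents the method and Section 5 proves it correct. Section 6 treats finite samples and almost-deterministic relationships.

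## 2 Preliminaries

Let $U$ be a set of $n$ finite-valued variables with joint distribution $P$, and let $h$ denote entropy. We write $A\perp B\mid C$ when the conditional mutual information is zero. The three sets may overlap.

The *closure* $[A]$ is the set of variables that are almost surely functions of $A$. Thus $x\in[A]$ iff $x\perp x\mid A$. A set is *closed* if it equals its closure. Replacing a set by its closure changes no entropy and no independence statement. Two distributions have the same *functional dependencies* if they have the same closures.

For a directed acyclic graph (DAG) $\mathcal G$ on $U$, let $\mathrm{Pa}_v$ be the parents of $v$, and put

$$L_v=[\mathrm{Pa}_v],\qquad F_v=[\mathrm{Pa}_v\cup\{v\}].$$

The node $v$ is *deterministic* if $L_v=F_v$. The distribution $P$ is *Markov* to $\mathcal G$ if each variable is independent of its non-descendants given its parents. By the chain rule and the equivalence of the ordered and local Markov properties, this holds iff

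$$h(U)=\sum_v h(v\mid \mathrm{Pa}_v). \tag{1}$$

We use the following standard facts, none of which requires positivity [6]. Disjoint sets $A,B$ are d-separated by $C$ iff $C$ separates them in the moral graph of the smallest ancestral set containing $A\cup B\cup C$. If $P$ is Markov to $\mathcal G$, separation in the moral graph of any ancestral set implies conditional independence.

**Definition 1.** *$P$ is **faithful up to determinism** to $\mathcal G$ if it is Markov to $\mathcal G$ and, for every closed $C$ and all distinct $x,y\notin C$, the independence $x\perp y\mid C$ implies that $C$ d-separates $x$ and $y$.*

When all sets are closed, this is ordinary faithfulness. When closures arise only by evaluating deterministic nodes from their parents, it is faithfulness to the D-separation criterion of Geiger, Verma and Pearl [5]. Enlarging a conditioning set by what it determines is their idea; see also [3].

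A *Markov blanket* of $T$ is a set $M\subseteq U\setminus\{T\}$ with $T\perp U\setminus\{T\}\mid M$. A *Markov boundary* is an inclusion-minimal blanket.

## 3 Problems with Deterministic Relationships

### 3.1 Lost Edges and Multiple Boundaries

Let $a,b$ be independent bits, let $d=a+b\in\{0,1,2\}$, and let $T$ be a noisy binary child of $d$. Inspection of the closed sets shows that Definition 1 holds for almost all tables. Here $T\perp\{a,b\}\mid d$ and $T\perp d\mid\{a,b\}$. A learner that deletes an edge whenever it finds a separator therefore isolates $T$. Both $\{d\}$ and $\{a,b\}$ are Markov boundaries.

### 3.2 Relationships That Run Against the Arcs

In that example, $a$ is also a function of $\{b,d\}$. The functional dependencies alone do not say which node is deterministic.

There may even be no deterministic node. In a chain $w\to x\to y$ where $x$ is a country and $y$ a city, $y$ determines its own parent.

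Finally, if $x'$ is a copy of $x$, a child of $x$ can equally be drawn as a child of $x'$. So the skeleton is not identifiable in general, and the Verma–Pearl characterization by skeleton and v-structures [4] needs a replacement.

### 3.3 Existing Remedies

One remedy ignores a separator that determines either tested variable [7]. This can leave false edges: if $d$ is a coarsening of $a$ and $a\to T$, every separator of $d$ and $T$ is ignored. The OR condition of [1] recovers some lost edges, and its authors give an example in which it does not suffice.

Lemeire et al. [8] mark ambiguous parts of the graph. Mabrouk et al. [9] add rules for deterministic nodes to a hybrid search. Li et al. [10] obtain partial identification under a sparsest-representation assumption, using an exact score search that is exponential in the worst case. Statnikov et al. [11] enumerate multiple boundaries through repeated calls to a boundary learner. Mooij [12] extends separation with determinism to bipartite graphical models. To our knowledge, neither a complete invariant nor a polynomial-time algorithm was known in the generality of Definition 1.

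Our invariant builds on the algebraic approach of Studený. Without determinism, the signature defined below is his standard imset [13], up to sign and a fixed term. Its upper sums then form the characteristic imset [14], whose link with independence statements is used in [15], and the graph can be reconstructed from it [16]. Our contribution is to establish identifiability, low-order testing and reconstruction when arbitrary subsets are replaced by closed sets.

## 4 New Method

Since edges are not identifiable, we look for sets of variables that no independence can take apart.

**Definition 2.** *An independence $A\perp B\mid C$ **splits** $S\subseteq U$ if*

$$S\subseteq[A\cup B\cup C],\qquad S\not\subseteq[A\cup C],\qquad S\not\subseteq[B\cup C].$$

*The set $S$ is **solid** if $S\not\subseteq[\emptyset]$ and no independence of $P$ splits it.*

**Definition 3.** *Let $\delta_C$ be the unit vector indexed by the closed set $C$. The **signature** of $\mathcal G$ is*

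$$u_{\mathcal G}=\sum_v(\delta_{F_v}-\delta_{L_v}).$$

For $S\subseteq U$, put

$$c_{\mathcal G}(S)=\sum_{C\supseteq S}u_{\mathcal G}(C)=\#\{v: S\subseteq F_v,\ S\not\subseteq L_v\}. \tag{2}$$

This system is triangular, so $c_{\mathcal G}$ determines $u_{\mathcal G}$.

In the example of Section 3.1, the signature is

$$\delta_{\{a\}}+\delta_{\{b\}}-2\delta_\emptyset+\delta_{\{d,T\}}-\delta_{\{d\}}.$$

The solid sets are $\{a\}$, $\{b\}$, $\{T\}$ and $\{d,T\}$. The singleton $\{d\}$ is split by $a\perp b$.

The method is given a bound $k\ge1$ on the in-degree and never computes the closure of a large set. It uses instead the *local closure* $\langle A\rangle$. This is the smallest superset of $A$ that contains $[Z]$ whenever it contains a set $Z$ of at most $k+1$ variables. Clearly $\langle A\rangle\subseteq[A]$.

Algorithm 1 has three phases. The first lists the small deterministic relationships, the second finds the solid sets among their closures, and the third inverts (2).

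---

**Algorithm 1.** *Signature*

**Require:** $k$; independence tests; a target $T$
**Ensure:** the signature $u$; a set $M_T$

**Phase I:** *Find small closures*

1. Compute $[Z]$ for every $Z$ with $|Z|\le k+1$. Let $\mathcal C$ be the collection of these closures.

**Phase II:** *Mark the sets that are not solid*

2. Mark $[\emptyset]$.
3. For every variable $x$ and every $Z$ with $|Z|\le k$:
   - let $N=\{y\in U: y\perp x\mid Z\}$;
   - mark each $S\in\mathcal C$ with $S\subseteq\langle N\cup\{x\}\rangle$, $S\not\subseteq N$ and $S\not\subseteq[Z\cup\{x\}]$.

**Phase III:** *Read off the output*

4. For $S\in\mathcal C$ in order of decreasing size, set $u(S)=\mathbf 1[S\text{ is unmarked}]-\sum_{C\in\mathcal C,\,C\supsetneq S}u(C)$. Set $u=0$ outside $\mathcal C$.
5. Let $M_T$ be the union of the unmarked sets containing $T$, with $T$ removed.

---

Algorithm 2 turns the signature into a network without further tests.

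---

**Algorithm 2.** *SignatureToDAG*

**Require:** $u$; the closures from Phase I
**Ensure:** a DAG $\mathcal H$

1. List $u(F)$ copies of each $F$ with $u(F)>0$, and $-u(L)$ copies of each $L$ with $u(L)<0$.
2. Find any perfect matching of the two lists into pairs $(L,F)$ with $L\subseteq F$.
3. Place the constant variables, without parents.
4. While an unused pair remains, take any unused $(L,F)$ such that all of $L$ is placed, and do the following:
   - write $L=[Z]$ and $F=[Y]$ with $|Z|\le k$ and $|Y|\le k+1$;
   - place the unplaced members $y_1,\dots,y_j$ of $Y$, giving $y_i$ the parents $Z\cup\{y_1,\dots,y_{i-1}\}$;
   - while an unplaced variable is a function of at most $k+1$ placed ones, place it with those parents.

---

## 5 Proof of Correctness Under Faithfulness up to Determinism

Throughout this section, $P$ is faithful up to determinism to $\mathcal G$ and the tests are exact. The in-degree bound is not used before Theorem 5.

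**Theorem 1.**

*(a) $A\perp B\mid C$ iff $a\perp b\mid C$ for all $a\in A$ and $b\in B$. In that case $A\setminus[C]$ and $B\setminus[C]$ are disjoint and d-separated by $[C]$.*

*(b) If $A\perp B\mid C$, $x\in[A\cup B\cup C]$ and $x\perp A\mid C$, then $x\in[B\cup C]$.*

**Proof.** (a) Joint independence implies pairwise independence. Conversely, assume pairwise independence. A common element of $A$ and $B$ is independent of itself given $C$, so it lies in $[C]$. By Definition 1, all pairs outside $[C]$ are d-separated by $[C]$. Hence the two sets are d-separated, and the Markov property gives joint independence.

(b) By (a), $A\perp B\cup\{x\}\mid C$, so $A\perp x\mid B\cup C$. Therefore $h(x\mid B\cup C)=h(x\mid A\cup B\cup C)=0$. □

For a topological order $v_1,\dots,v_n$ of a DAG, write $K_i=[\{v_1,\dots,v_i\}]$. The *index* of $S\not\subseteq[\emptyset]$ is the least $i$ with $S\subseteq K_i$.

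**Theorem 2.** *Let $P$ be Markov to a DAG $\mathcal H$, and let $S\not\subseteq[\emptyset]$ have index $i$ in a topological order of $\mathcal H$. With parents taken in $\mathcal H$, we have $c_{\mathcal H}(S)=1$ if $S\subseteq F_{v_i}$, and $c_{\mathcal H}(S)=0$ otherwise. In the second case $S$ is not solid.*

**Proof.** For each $j$, the Markov property gives $F_{v_j}\perp K_{j-1}\mid L_{v_j}$, and hence $F_{v_j}\cap K_{j-1}=L_{v_j}$. Also $F_{v_j}\subseteq K_j$. So $v_j$ is counted in (2) exactly when $j=i$ and $S\subseteq F_{v_i}$. If $S\not\subseteq F_{v_i}$, the independence $v_i\perp\{v_1,\dots,v_{i-1}\}\mid\mathrm{Pa}_{v_i}$ splits $S$. □

The next theorem gives the converse for the true graph.

**Theorem 3.** *$c_{\mathcal G}(S)=1$ if $S$ is solid, and $c_{\mathcal G}(S)=0$ otherwise.*

**Proof.** If $S\subseteq[\emptyset]$, then $c_{\mathcal G}(S)=0$ by (2). By Theorem 2, it remains to show that a set with $S\subseteq F_v$ and $S\not\subseteq L_v$ cannot be split.

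Suppose that $A\perp B\mid C$ splits $S$. By Theorem 1(a), we may assume that $C$ is closed, that $A,B,C$ are disjoint, and that $C$ d-separates $A$ and $B$.

First, $A\cup B\cup C$ contains $v$ or a descendant of $v$. Otherwise the Markov property gives $F_v\perp[A\cup B\cup C]\mid L_v$. As $S$ lies in both sets, this would force $S\subseteq L_v$.

Let $\mathcal M$ be the moral graph of the smallest ancestral set containing $A\cup B\cup C$. By the previous paragraph, $R=\mathrm{Pa}_v\cup\{v\}$ is a clique of $\mathcal M$. So $R\setminus C$ is empty or lies in a single component of $\mathcal M-C$. No component meets both $A$ and $B$. After exchanging $A$ and $B$ if necessary, $R\setminus C$ is therefore disjoint from $A$ and separated from it by $C$. Hence $R\perp A\mid C$.

Every $x\in S$ is a function of $R$, so $x\perp A\mid C$. Theorem 1(b) now gives $S\subseteq[B\cup C]$, which contradicts the definition of a split. □

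**Theorem 4 (Equivalence).** *Let $Q$ have the same functional dependencies as $P$, and let $\mathcal H$ be a DAG.*

*(a) If $u_{\mathcal H}=u_{\mathcal G}$, then $Q$ is Markov to $\mathcal H$ iff it is Markov to $\mathcal G$.*

*(b) If $Q$ is faithful up to determinism to $\mathcal H$, then $P$ and $Q$ have the same conditional independencies iff $u_{\mathcal H}=u_{\mathcal G}$.*

*(c) Among the DAGs to which $P$ is Markov, those minimizing $\sum_v(2^{|F_v|}-2^{|L_v|})$ are exactly those with signature $u_{\mathcal G}$.*

**Proof.** (a) For $Q$, the right-hand side of (1) equals $\sum_C u_{\mathcal G}(C)h_Q(C)$. It depends on the graph only through its signature.

(b) If the independencies agree, so do the solid sets. Theorem 3 and (2) then give equal signatures. Conversely, suppose that the signatures agree. By Theorem 1(a), every independence of $P$ comes from a d-separation in $\mathcal G$ given a closed set. By (a), $Q$ is Markov to $\mathcal G$, so that independence holds in $Q$. The reverse inclusion follows by symmetry.

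(c) If $P$ is Markov to $\mathcal H$, Theorems 2 and 3 give $c_{\mathcal H}\ge c_{\mathcal G}$ pointwise. By (2), the stated sum for $\mathcal H$ is $\sum_{S\subseteq U}c_{\mathcal H}(S)$. It is minimal exactly when $c_{\mathcal H}=c_{\mathcal G}$. □

From now on, every node of $\mathcal G$ has at most $k$ parents, and $v_1,\dots,v_n$ is a topological order of $\mathcal G$. The next theorem explains why large deterministic relationships need not be searched for.

**Theorem 5.** *For every $i$, $K_i=\langle\{v_1,\dots,v_i\}\rangle$.*

**Proof.** Let $d\in K_i$ come after $v_i$. We show that $d$ is a function of at most $k$ members of $K_i$ that precede it. The theorem then follows by induction along the order.

Since $d$ is a function of its predecessors, the Markov property makes it a function of its parents. We are done if $\mathrm{Pa}_d\subseteq K_i$.

Otherwise there is a directed path into $d$, with at least one arc, whose nodes other than $d$ all lie outside $K_i$. Choose such a path whose first node $b$ is earliest in the order. Then $\mathrm{Pa}_b\subseteq K_i$, since a parent outside $K_i$ would extend the path. Hence $L_b\subseteq K_i$.

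As $b\notin K_i$, it comes after $v_i$. So $b\perp K_i\mid L_b$, and in particular $b\perp d\mid L_b$. If $d\notin L_b$, the chosen path is active given the closed set $L_b$, contrary to Definition 1. Thus $d\in[\mathrm{Pa}_b]$, and $\mathrm{Pa}_b$ is the required set. □

**Theorem 6.** *The unmarked sets in Algorithm 1 are exactly the solid members of $\mathcal C$, and the algorithm returns $u=u_{\mathcal G}$.*

**Proof.** In line 3, Theorem 1(a) gives $x\perp N\mid Z$. Hence $N$ is closed, and it contains $Z$. A set marked in that line is split by this independence. So no solid set is marked.

Conversely, let $S\in\mathcal C$ be neither solid nor $[\emptyset]$, and let $i$ be its index. Consider line 3 with $x=v_i$ and $Z=\mathrm{Pa}_x$. Then $N\supseteq K_{i-1}$, and the three conditions for marking hold:

- $S\subseteq K_i\subseteq\langle N\cup\{x\}\rangle$, by Theorem 5.
- $S\not\subseteq[Z\cup\{x\}]$, by Theorems 2 and 3.
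- $S\not\subseteq N$. Indeed, Theorem 1(b) applied to $x\perp K_{i-1}\mid Z$ gives $K_i\cap N\subseteq K_{i-1}$, whereas $S\not\subseteq K_{i-1}$.

Finally, $u_{\mathcal G}$ is supported on $\mathcal C$. By Theorem 3, line 4 solves the triangular system (2). □

We turn to Algorithm 2. Consider a sequence $(L_1,F_1),\dots,(L_m,F_m)$ of pairs of closed sets, now indexed by integers, and put $W_t=\langle F_1\cup\dots\cup F_t\rangle$. Call the sequence a *schedule* if

$$L_t\subseteq F_t\cap W_{t-1}\ \text{ for all }t,\qquad W_m=U,\qquad \sum_t(\delta_{F_t}-\delta_{L_t})=u_{\mathcal G}.$$

Every schedule satisfies

$$h(U)=\sum_t h(F_t\mid W_{t-1})\le\sum_t h(F_t\mid L_t)=\sum_C u_{\mathcal G}(C)h(C)=h(U).$$

Equality holds term by term, so $F_t\perp W_{t-1}\mid L_t$. Since $L_t$ is closed,

$$F_t\cap W_{t-1}=L_t. \tag{3}$$

**Theorem 7.** *A matching as in line 2 of Algorithm 2 exists. The pairs of every such matching can be ordered into a schedule.*

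**Proof.** The pairs $(L_v,F_v)$ of $\mathcal G$, in topological order, form a schedule. We cancel terms by two operations:

- delete a pair $(C,C)$;
- replace two pairs $(L,C)$ and $(C,F)$ by $(L,F)$, placed at the earlier of their positions.

The first operation changes no later local closure. In the second, $L\subseteq C\subseteq F$, so $L$ is available at that position and later local closures can only grow. Both operations therefore preserve schedules. When neither applies, we have a schedule $(L_t,F_t)_{t\le m}$ whose components are exactly the two lists of line 1. This proves existence.

Any other matching has the form $(L_{\sigma(t)},F_t)_{t\le m}$ for a permutation $\sigma$ with $L_{\sigma(t)}\subseteq F_t$. We use induction on the number of points moved by $\sigma$. Let $t$ be the largest such point, and let $s=\sigma^{-1}(t)$. Since $\sigma(t)<t$, we have $L_{\sigma(t)}\subseteq W_{t-1}$. By (3),

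$$L_{\sigma(t)}\subseteq L_t\subseteq F_s\cap F_t.$$

So we may instead match $L_t$ with $F_t$, and $L_{\sigma(t)}$ with $F_s$. This matching moves fewer points, and by induction it has a schedule.

Remove those two pairs from that schedule. At the earlier of their positions, insert $(L_{\sigma(t)},F_t)$ followed by $(L_t,F_s)$. The set $L_{\sigma(t)}$ is available there, because it is contained in the first component of both removed pairs. The set $L_t$ is then available because $L_t\subseteq F_t$. Later local closures can only grow, so this is a schedule for $\sigma$. □

**Theorem 8 (Structure recovery).** *Let $P$ be faithful up to determinism to a DAG $\mathcal G$ of in-degree at most $k$, and let the tests be exact. Algorithms 1 and 2 return $u_{\mathcal G}$ and a DAG $\mathcal H$ of in-degree at most $2k$ with $u_{\mathcal H}=u_{\mathcal G}$. In particular, $P$ is Markov to $\mathcal H$. They use $O(n^{k+2})$ tests, each on at most $k+2$ variables, and $n^{2k+O(1)}$ time.*

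**Proof.** Theorem 6 gives the signature. After each pass through line 4 of Algorithm 2, the placed set is the local closure of the sets $F$ used so far.

The loop cannot get stuck, because the first unused pair in a schedule from Theorem 7 is always available. Suitable $Z$ and $Y$ exist because each listed $L$ is some $L_v$ and each listed $F$ is some $F_v$. The order chosen by the loop is itself a schedule, so all variables are placed.

By (3), the members of $Y$ placed before a pass lie in $L$. Hence $[Z\cup\{y_1,\dots,y_j\}]=F$, and the contributions of $y_1,\dots,y_j$ to $u_{\mathcal H}$ telescope to $\delta_F-\delta_L$. All other nodes are deterministic and contribute zero. Thus $u_{\mathcal H}=u_{\mathcal G}$, and Theorem 4(a) applies. The in-degree is at most $\max(2k,k+1)=2k$.

The only tests are $y\perp y\mid Z$ with $|Z|\le k+1$, and $y\perp x\mid Z$ with $|Z|\le k$. There are $O(n^{k+1})$ sets in $\mathcal C$ and $O(n^{k+1})$ pairs $(x,Z)$. Each local closure takes $n^{k+O(1)}$ time, and the matching has at most $n$ pairs. The bounds follow. □

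The test size is optimal even without determinism. Take a complete DAG on $k+2$ nodes and delete the arc between the last two. The in-degree is $k$, and the only d-separation involves all $k+2$ variables. Smaller tests cannot locate the missing arc.

We now return to feature selection. Say that $T$ *takes part in no deterministic relationship* if $T\notin[A]$ and $[A\cup\{T\}]=[A]\cup\{T\}$ for all $A\subseteq U\setminus\{T\}$. This places no further restriction on relationships among the features.

**Theorem 9 (Markov blankets).** *Under the assumptions of Theorem 8, suppose that $T$ takes part in no deterministic relationship. Then $M\subseteq U\setminus\{T\}$ is a Markov blanket of $T$ iff $M_T\subseteq[M]$. Thus $M_T$ is a blanket, it is a function of every blanket, and the Markov boundaries are exactly the minimal feature sets that determine it.*

**Proof.** Factorize $P$ along $\mathcal G$. A deterministic node $v$ differs from $T$ and is a function of $\mathrm{Pa}_v\setminus\{T\}$, so its factor can be chosen not to involve $T$. For any other node $v$, the set $F_v$ belongs to $\mathcal C$ and is solid by Theorem 3. Hence every factor involving $T$ involves only $M_T\cup\{T\}$. So $M_T$ is a blanket, and by weak union so is every feature set that determines it.

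Conversely, let $M$ be a blanket and let $S$ be a solid set containing $T$. The independence $T\perp U\setminus\{T\}\mid M$ does not split $S$. Since $T\notin[U\setminus\{T\}]$, we must have $S\subseteq[M\cup\{T\}]=[M]\cup\{T\}$. Therefore $M_T\subseteq[M]$. □

In the example of Section 3.1, $M_T=\{d\}$.

When determinism runs only along the arcs, the usual graphical objects can be recovered too, whatever the target.

**Theorem 10.** *In addition to the assumptions of Theorem 8, suppose that:*

- *every closure $[A]$ is obtained from $A$ by repeatedly adding deterministic nodes whose parents are all present;*
- *no parent of a node is a function of that node's other parents.*

*Then the same tests determine, in time $n^{2k+O(1)}$, the deterministic nodes and their parents, the skeleton and the v-structures of $\mathcal G$. Hence they determine the set consisting of the parents, children and spouses of any node.*

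**Proof.** For closed $C$, let $g(C)$ be obtained by removing the deterministic nodes whose parents all lie in $C$. Every set with closure $C$ contains $g(C)$, and $[g(C)]=C$ by induction along the order. So $g(C)$ is the unique minimal set with closure $C$. For $C\in\mathcal C$ it can be read from Phase I.

The second assumption gives $g(L_v)=\mathrm{Pa}_v$. If $v$ is not deterministic, then $g(F_v)=\mathrm{Pa}_v\cup\{v\}$, because $v$ cannot be derived and cannot help to derive its own parents.

If $d\in[Z]\setminus Z$, then $d$ is deterministic and $L_d\subseteq[Z]$. Phase I thus identifies every deterministic node $d$. It also identifies $L_d$, as the smallest such closure, and hence $\mathrm{Pa}_d$. Indexing unit vectors now by all subsets, we can compute

$$w=\sum_C u_{\mathcal G}(C)\,\delta_{g(C)}+\sum_{d\text{ deterministic}}(\delta_{\mathrm{Pa}_d\cup\{d\}}-\delta_{\mathrm{Pa}_d})=\sum_v(\delta_{\mathrm{Pa}_v\cup\{v\}}-\delta_{\mathrm{Pa}_v}).$$

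As in [14], $\sum_{A\supseteq S}w(A)$ counts the members of $S$ that have all other members as parents. For a pair, this detects adjacency. For an unshielded triple, it detects a v-structure. □

## 6 Finite Samples and Almost-Deterministic Relationships

For each test made by Algorithm 1, including those with $x=y$, define

$$\Delta=\max_{a,b,z}\big|P(x{=}a,y{=}b,Z{=}z)P(Z{=}z)-P(x{=}a,Z{=}z)P(y{=}b,Z{=}z)\big|.$$

This vanishes exactly when the tested independence holds. Say that $P$ has *margin* $\gamma$ if every nonzero $\Delta$ is at least $\gamma$. A *cell* is an event that fixes the values of at most $k+2$ variables.

**Theorem 11.** *Let $P$ be faithful up to determinism to a DAG of in-degree at most $k$. Suppose that $P$ has margin $\gamma$ and that each variable takes at most $r$ values. Let the data be i.i.d. from a distribution $Q$ with $|Q(E)-P(E)|\le\gamma/16$ for every cell $E$. Declare independence when the empirical $\Delta$ is below $\gamma/2$. If the number of instances satisfies*

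$$m\ge\frac{128}{\gamma^2}\Big((k+2)\ln(nr+1)+\ln\frac2\rho\Big),$$

*then, with probability at least $1-\rho$, every test returns the exact answer for $P$.*

**Proof.** There are at most $(nr+1)^{k+2}$ cells. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$ every cell frequency differs from its $Q$-probability by less than $\gamma/16$. It then differs from its $P$-probability by less than $\gamma/8$. Each product in $\Delta$ changes by less than $\gamma/4$, so $\Delta$ changes by less than $\gamma/2$. □

For example, let $Q$ be obtained by allowing each deterministic node to deviate from its function with probability at most $\eta$. Suppose that each variable has at most $\ell$ deterministic ancestors, itself included. Coupling the two networks shows that a cell probability changes by at most $(k+2)\ell\eta$. The theorem therefore applies whenever $\eta\le\gamma/(16(k+2)\ell)$. The required sample size does not grow as $\eta\to0$, although the dependencies that rely on the rare deviations become undetectable.

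## 7 Discussion and Conclusion

Under faithfulness up to determinism, solid sets take over the role of adjacencies and v-structures. Together with the functional dependencies they determine the independence model. At bounded in-degree, they give a sparse network in polynomial time, from tests of the size already required in the faithful case.

The faithfulness assumption is a real restriction, and generic probability tables cannot replace it. Let bits $x,y$ be children of a bit $w$, with any positive tables. Let $(x',y')$ equal $(x,y)$ when $w=0$ and $(y,x)$ when $w=1$. The same distribution is generated by making $x',y'$ the noisy children and $x,y$ deterministic. The two networks have different signatures, so no method can identify the generating one. Definition 1 fails here because $x'\perp y'\mid w$.

The results have other limits. The distribution is Markov to the output DAG but need not be faithful to it. The set $M_T$ is minimal in information, though it may contain mutually redundant variables. The margin in Theorem 11 can be small in large networks, and we report no experiments.

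Two questions remain open. The first is whether $M_T$ can be found by a local search with cost linear in $n$. The second is whether Theorem 9 extends to targets that have deterministic children when the relationships are invertible.
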